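# Pairwise Calibration Is as Hard as Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of reward functions is *pairwise calibrated* if its members split on each comparison as the annotators do. For linear rewards in dimension $d$, one comparison from each of polynomially many anonymous annotators carries enough information to learn such an ensemble. We show that efficient algorithms cannot use this information. Assuming the polynomial hardness of Learning with Errors (LWE), reaching an inverse-polynomial calibration error $\varepsilon$ in polynomial time requires $d^{1-o(1)}/\varepsilon$ comparisons *per annotator*. This is nearly tight: $2d/\varepsilon$ comparisons suffice, because they allow each annotator to be learned separately. The lower bound holds for arbitrary predictors, and even when annotators report their exact rewards. Under a subexponential form of LWE it extends to constant error and to almost unanimous populations. With $d^{0.99}$ comparisons per annotator, no efficient algorithm then improves on the constant prediction $1/2$ by any constant, although each annotator alone is a nearly perfect model of the population.

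## 1 Introduction

Reinforcement learning from human feedback usually fits one reward model to the comparisons of many people, and so discards their disagreements. Halpern, Micha, Procaccia, and Shapira [1] proposed to keep these disagreements by learning a small *pairwise-calibrated* ensemble of rewards. Much of the proposal's appeal lies in how little it asks of each person. Personalization needs enough data to model an individual, whereas calibration seems to need only a few judgments from each of many individuals.

Statistically, this is correct. An ensemble of $O(1/\varepsilon)$ rewards attains squared error $\varepsilon$. For linear rewards over a $d$-dimensional embedding, empirical risk minimization finds one from $\tilde O(d/\varepsilon^3)$ anonymous votes [1, Theorems 2 and 4].

The computational question was left open. The NP-hardness result of [1] concerns *perfect* calibration, and the training procedure proposed there is a heuristic. One could hope for an efficient algorithm that tolerates some error, uses a larger model, or exploits several comparisons known to come from the same person. The last option looks especially promising, since two well-chosen comparisons per person already identify the entire population [2].

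We show that, in the worst case, none of these relaxations helps until each annotator provides almost enough data to be learned in isolation.

**Our results.** Section 2 introduces the model, whose main parameter is the number $t$ of comparisons per annotator. Section 3 determines, up to lower-order factors, the value of $t$ at which calibration becomes tractable.

A simple algorithm succeeds with $t=\lceil 2d/\varepsilon\rceil$ (Theorem 1). Our main result is a nearly matching lower bound (Theorem 2): for small $\varepsilon$, efficient learners need $t\ge d^{1-o(1)}/\varepsilon$ under polynomial LWE, and $t\ge d/(\varepsilon\operatorname{polylog}d)$ under subexponential LWE. Under a stronger assumption, Theorem 3 extends the bound $d^{1-o(1)}/\varepsilon$ to every constant $\varepsilon<1/4$, even if any two annotators agree on all but an $o(\varepsilon)$ fraction of comparisons. Theorem 4 treats learners that adaptively choose who judges which comparison. They need $d/\log^2 d$ queries per annotator, even when contexts are uniformly random bit strings.

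**Related work.** Four lines of work are closest to this one.

*Information-theoretic limits of sparse feedback.* Ge et al. [2] determine what one or two chosen comparisons per voter reveal about a population of linear rewards. Aiyer and Shao [3] determine how many repeated comparisons per user are needed to rank alternatives by average utility. In our problem one comparison per person is already enough information, and the obstacle is computational.

*Fitting random utility models.* When the alternatives are listed explicitly, a mixture of rankings can be fitted to any constant average error in time polynomial in their number [4, 5]. These algorithms do not address generalization to new contexts.

*Hardness of learning halfspaces.* Klivans and Sherstov [6] used lattice-based cryptography to prove hardness for intersections of halfspaces. Hardness is also known for agnostic learning [7, 8] and Massart noise [9], and there are statistical query lower bounds for mixtures of linear classifiers [10]. From [6, 8, 9] we take the idea of expressing a periodic decryption rule through polynomial threshold functions. All of these results concern independent examples, the analogue of $t=1$. Our reduction must instead produce long batches, each labeled without noise by a single linear reward.

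*Multitask learning.* Small batches per task can suffice statistically when tasks share a representation [11]. They can also suffice computationally when there are few task types and the features are well behaved [12]. Bairaktari et al. [13] prove cryptographic hardness of multitask learning for a specially constructed concept class. Our bounds hold for linear rewards and nearly reach the single-task sample complexity.

## 2 Our Approach

**Notation.** We use the linear model of [1]. A *triple* $(x,y_1,y_2)$ consists of a random context and two independent responses from a base policy. An embedding $\varphi$ maps context-response pairs to $\mathbb R^d$, and an annotator $\theta\in\mathbb R^d$ has reward $r_\theta(x,y)=\theta\cdot\varphi(x,y)$. A *population* $\mathcal N$ is a distribution over annotators under which ties have probability zero. An *instance* consists of the distribution of triples, the embedding, and the population. Logarithms are to base two.

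**Pairwise calibration.** Let
$$p^\star(x,y_1,y_2)=\Pr_{\theta\sim\mathcal N}[r_\theta(x,y_1)>r_\theta(x,y_2)].$$
A *predictor* $\hat p$ maps triples to $[0,1]$, and its calibration error is $\mathcal L(\hat p)=\mathbb E[(\hat p-p^\star)^2]$. An ensemble induces the predictor that reports the total weight of its members preferring $y_1$. The constant predictor $1/2$ always has error at most $1/4$.

**Data collection.** A *$(t,n)$-design* is a bipartite graph between annotator slots of degree at most $t$ and triple slots of degree at most $n$. The learner picks a design, and the slots are filled with independent random annotators and triples. The learner sees the triples and their embeddings.

For each edge, the learner also sees the annotator's vote on the triple. With *cardinal feedback*, it sees the annotator's exact rewards for both responses. It therefore knows which answers come from the same person. The anonymous datasets of [1] correspond to $t=1$.

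**Efficient learners.** Throughout, $\varepsilon=\varepsilon(d)\ge d^{-O(1)}$. A learner is *efficient* if the size of its design, its running time, and the time to evaluate its predictor are at most some $T=\operatorname{poly}(d)$. We take $T\ge d$. A learner *achieves error $\varepsilon$* if $\mathbb E[\mathcal L(\hat p)]\le\varepsilon$ on every instance of dimension $d$.

Our lower bounds hold for all sufficiently large $d$. They allow randomized, non-uniform learners that know everything about the instance except the population. The output need not be an ensemble.

**Hardness assumptions.** Let $q\ge\lambda^3$ be a power of two, and let $\alpha=\lambda/q$. For a uniform secret $s\in\mathbb Z_q^\lambda$, an LWE sample [14] is
$$\bigl(a,\ b=a\cdot s/q+e \bmod 1\bigr),\qquad a\text{ uniform in }\mathbb Z_q^\lambda,\quad e\sim N(0,\alpha^2).$$
LWE is *hard for time $T'$* if no non-uniform algorithm running in time $T'$ distinguishes such samples from samples with uniform, independent $b$ with advantage $1/\lambda$. We use three versions of the assumption, each for all large $\lambda$.

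- *Polynomial LWE:* for every $C$, LWE with $q\le\lambda^C$ is hard for time $\lambda^C$.
- *Subexponential LWE:* for some $\gamma\in(0,1)$, LWE with $q\le2^{\lambda^\gamma}$ is hard for time $2^{\lambda^\gamma}$.
- *Strong subexponential LWE:* for some $\gamma\in(0,1/2)$ and every $C$, LWE with $q\le\lambda^C$ is hard for time $2^{\lambda^{1/2+\gamma}}$.

These assumptions are supported by quantum reductions from worst-case lattice problems [14, 15]. For polynomial $q$, the best known attacks take time $2^{\Omega(\lambda)}$.

## 3 Theoretical Guarantees

We ask three questions: (i) *How many comparisons per annotator does efficient calibration require?* (ii) *Does the answer change if we accept a large error and annotators almost always agree?* (iii) *Can adaptive elicitation remove the dependence on the dimension?*

### 3.1 The Threshold for Efficient Calibration

The obvious algorithm personalizes. It samples a few annotators, fits a reward to each, and weights the fitted rewards equally.

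**Theorem 1.** *There is an efficient learner that achieves error $\varepsilon$ using $\lceil1/(2\varepsilon)\rceil$ annotators and $t=\lceil2d/\varepsilon\rceil$ votes from each. Its output is an ensemble of $\lceil1/(2\varepsilon)\rceil$ linear rewards.*

The proof (Appendix A.1) combines a classical leave-one-out bound [16] with the sampling argument of [1]. This learner shares no information between annotators. Nevertheless, its value of $t$ is essentially the best possible.

**Theorem 2.** *Suppose that either*

1. *polynomial LWE holds and $\Lambda=d^c$ for an arbitrary constant $c>0$; or*
2. *subexponential LWE holds and $\Lambda=(\log d)^C$ for a sufficiently large constant $C$.*

*If $\varepsilon\le1/\Lambda$ and*
$$t\le\frac{d}{\varepsilon\Lambda},$$
*then no efficient learner achieves error $\varepsilon$. This holds with cardinal feedback and for every $n$.*

In the proof (Appendices A.2–A.4), the LWE secret is encoded as a vector $w$, and a context contains a binary vector $z$. The population leans one way or the other according to the fractional part of $w\cdot z$. An annotator holds a *key* $u$, a random real vector that is close to $w$ modulo 1, and her reward is a function of $u\cdot z$.

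The difficulty is that her answers on a matrix $Z$ of contexts reveal $Zu$, including its integer part. The reduction must reproduce this vector without knowing $w$. We choose the key distribution so that, for almost every $Z$ with few rows, the law of $Zu$ depends *only* on $Zw\bmod 1$. LWE samples supply a noisy version of exactly this quantity. The reduction then computes a substitute secret that fits the one batch at hand, and draws a key for it.

To reach $t\approx d/\varepsilon$, we give each annotator many independent keys on disjoint blocks of features, and we make the hard contexts rare. Blocks alone would not extend a lower bound for $t=1$. Two of an annotator's hard contexts share a block with probability at least $1/d$, and a polynomial-time learner can wait for such collisions.

### 3.2 Nearly Unanimous Populations

The populations behind Theorem 2 are almost evenly divided on the hard contexts. One might suspect that this disagreement, or the demand for small error, causes the hardness. The next theorem shows that neither is needed.

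**Theorem 3.** *Assume strong subexponential LWE, and fix constants $c,\kappa>0$. If $\varepsilon\le1/4-\kappa$, $t\le d^{1-c}/\varepsilon$, and $n\le\operatorname{polylog}d$, then no efficient learner achieves error $\varepsilon$. This holds with cardinal feedback, and under the promise that any two annotators disagree on an $o(\varepsilon)$ fraction of triples.*

Under this promise, the reward of *any one annotator* is an $o(\varepsilon)$-calibrated ensemble of size one. The proof (Appendix A.5) enlarges each block so that a linear reward can read the fractional part of $u\cdot z$ on almost all contexts. This costs only a factor $d^{o(1)}$ in the dimension.

The theorem also rules out few-shot personalization from pooled data. Suppose that, with $t\le d^{1-c}$ and $n\le\operatorname{polylog}d$, an efficient algorithm predicted one sampled annotator's votes on fresh triples with accuracy $1/2+\kappa$ on these populations. Reporting $1/2\pm\kappa$ according to its prediction would give calibration error at most $1/4-\kappa^2+o(1)$, a contradiction. The same argument applies to predicting the majority vote.

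### 3.3 Adaptive Elicitation

A platform could inspect the comparisons first and send related ones to the same person. An *adaptive learner* receives a pool of at most $T$ random triples and has access to $T$ random annotators. It repeatedly chooses an annotator and a triple from the pool, using all earlier answers, and it queries each annotator at most $t$ times.

With cardinal feedback, $t=d$ now suffices for every $\varepsilon$. Querying a basis of the embedding differences reveals an annotator's votes on the whole pool, after which Theorem 1 applies. This too is nearly optimal.

**Theorem 4.** *Assume polynomial LWE. No efficient adaptive learner with $t\le d/\log^2d$ achieves error $d^{-5}$, even with cardinal feedback. This holds when $x$ is uniform on $\{0,1\}^{d-1}$, responses are uniform on $[0,1]$, and $\varphi(x,y)=y\,(x,1)$.*

The proof (Appendix A.6) uses a single block, with keys that can be simulated one query at a time.

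## 4 Discussion

First, these are worst-case results. They are compatible with the empirical success of the heuristic in [1]. They do show that linearity, noiseless annotators, and broad agreement are not enough to guarantee the success of any efficient method. A guarantee needs further structure in the embedding or the population.

Second, the results bear on data collection. The statistical guarantee of [1] depends only on the total number of triples. Computationally, it also matters how the judgments are divided among people: $O(1/\varepsilon)$ annotators with long histories can accomplish what polynomially many annotators with somewhat shorter histories cannot.

Finally, several questions remain. We do not know whether the factors $\operatorname{polylog}d$ and $d^{o(1)}$ can be removed, or whether Theorem 3 holds for unrestricted $n$ or for adaptive learners. Our bounds also do not cover learners that synthesize their own comparisons, as in [2].

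## A Deferred Proofs

As is customary for LWE with continuous noise, we describe reductions in exact real arithmetic. Working with $\operatorname{poly}(T)$ bits, and truncating the one-dimensional distributions below at $\operatorname{poly}(T)$, changes the learner's view by $o(1)$ in total variation. All asymptotics are as $d\to\infty$, and we always have $\lambda\to\infty$.

### A.1 Proof of Upper Bound (Theorem 1)

Give each of $k=\lceil1/(2\varepsilon)\rceil$ annotators her own $t$ triples. For one annotator $\theta$, let $\Delta_1,\dots,\Delta_t$ be the embedding differences, oriented by her votes so that $\theta\cdot\Delta_j>0$. Let $\hat\theta$ be the minimum-norm vector with $\hat\theta\cdot\Delta_j\ge1$ for all $j$. This is a feasible convex quadratic program. Output the $k$ fitted rewards with equal weights.

Consider a fresh oriented difference $\Delta_{t+1}$ and the program with all $t+1$ constraints. By the optimality conditions and Carathéodory's theorem for cones, its solution is a nonnegative combination of at most $d$ vectors $\Delta_j$ whose constraints are tight. Deleting any other constraint leaves the solution unchanged. Exchangeability therefore gives
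$$\Pr[\hat\theta\cdot\Delta_{t+1}\le0]\le \frac{d}{t+1}.$$

Let $\bar p$ be the probability that a fitted reward prefers $y_1$ on a given triple. Then $\mathbb E(\bar p-p^\star)^2\le\mathbb E|\bar p-p^\star|\le d/(t+1)$. On each triple, $\hat p$ is an average of $k$ independent bits with mean $\bar p$. Hence
$$\mathbb E[\mathcal L(\hat p)]\le\frac d{t+1}+\frac1{4k}\le\varepsilon.\qquad\square$$

### A.2 Simulating a Key

Fix positive integers $h,L,n$ with $\lambda\log q\le h\le q$. Set $\tau=1/h$ and $\beta^2=\tau^2/(100L)$, and assume that
$$n\alpha^2\le\beta^2.\tag{1}$$
Write $\chi(v)=\exp(2\pi\mathrm iv)$.

We first put LWE samples in binary form, as in [17]. Let $z\in\{0,1\}^h$ list the bits of $a$, padded with uniform bits. Let $w\in\mathbb R^h$ list the corresponding numbers $2^js_i/q$, padded with zeros. Then $z$ is uniform and $b=w\cdot z+e\bmod1$.

Call $w$ *admissible* if $s$ has an odd coordinate, which happens with probability $1-2^{-\lambda}$. In that case $w\cdot z\bmod1$ is uniform on the multiples of $1/q$.

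**Lemma 1.** *From one sample $(z,b)$, one can generate $n$ values $w\cdot z+e_i\bmod1$ whose errors are independent $N(0,\beta^2)$ variables, conditionally on $w$ and $z$.*

*Proof.* Add to $(b,\dots,b)$ a centered Gaussian vector with covariance $\beta^2I-\alpha^2\mathbf 1\mathbf 1^\top$. This matrix is positive semidefinite by (1). $\square$

We call these values *copies* of the sample.

Next we isolate the property of a batch that makes simulation possible. A matrix $Z\in\{0,1\}^{l\times h}$ with $1\le l\le L$ is *rigid* if, whenever $1/4\le\|\omega\|_\infty\le1/2$, some coordinate of $Z^\top\omega$ is at distance more than $1/20$ from $\mathbb Z$.

**Lemma 2.** *A uniform $Z\in\{0,1\}^{l\times h}$ is rigid except with probability $(20L+1)^L2^{-h}$. Every rigid $Z$ has the following properties.*

*(a) If $m\in\mathbb Z^h$ and $\|Z^\top\omega-m\|_\infty\le1/(20L)$ for some $\omega\in\mathbb R^l$, then $m\in Z^\top\mathbb Z^l$.*

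*(b) $ZZ^\top\succeq I/(100L)$.*

*Proof.* Suppose that $\omega$ violates rigidity. Round its coordinates to the nearest multiples of $1/(20L)$, obtaining $\omega'$. Then $1/4\le\|\omega'\|_\infty\le1/2$, and every coordinate of $Z^\top\omega'$ is within $1/20+1/40=3/40$ of $\mathbb Z$.

Fix such a grid point $\omega'$ and an index $i$ with $|\omega'_i|\ge1/4$. Flipping bit $i$ of a column changes its inner product with $\omega'$ by $\pm\omega'_i$, whose distance from $\mathbb Z$ exceeds $2\cdot3/40$. So each column meets the condition with probability at most $1/2$, independently of the others. A union bound over at most $(20L+1)^L$ grid points proves the first claim.

For (a), subtract an integer vector $m'$ from $\omega$, and $Z^\top m'$ from $m$, so that $\|\omega\|_\infty\le1/2$. If $\|\omega\|_\infty\le1/(2L)$, then $\|m\|_\infty\le1/2+1/20$, so $m=0$ as required. Otherwise let $r=\lfloor1/(2\|\omega\|_\infty)\rfloor$. Then $1\le r\le L$ and $1/4\le\|r\omega\|_\infty\le1/2$. But $\|Z^\top(r\omega)-rm\|_\infty\le1/20$, contradicting rigidity.

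For (b), scale a nonzero $\omega$ so that $\|\omega\|_\infty=1/2$. Rigidity gives $\|Z^\top\omega\|_2>1/20\ge\|\omega\|_2/(10\sqrt L)$. $\square$

Let $W=20L$ and $\operatorname{sinc}(v)=\sin(\pi v)/(\pi v)$, and define
$$f(v)=\frac3{4W}\operatorname{sinc}^4\!\Bigl(\frac v{2W}\Bigr).$$
This is a probability density with mean zero and variance $3W^2/\pi^2\le W^2$. Its Fourier transform $\hat f(\xi)=\int f(v)\chi(\xi v)\,dv$ vanishes outside $[-1/W,1/W]$.

For $y\in\mathbb R$, let $\nu_y$ place mass $f(v)$ on each $v\in y+\mathbb Z$. For $y\in\mathbb R^h$, let $\nu_y=\bigotimes_j\nu_{y_j}$.

The next lemma plays the role of the discrete Gaussian leftover hash lemma [18]. Replacing the Gaussian by a band-limited density, as in quantization theory [19], makes it exact at width $O(L)$. This small width is needed for Theorem 3.

**Lemma 3.** *For $y\in\mathbb R$, the measure $\nu_y$ is a probability distribution with mean zero and variance at most $W^2$. If $Z$ is rigid, $y\in\mathbb R^h$, and $u\sim\nu_y$, then the law of $Zu$ depends on $y$ only through $Zy\bmod1$.*

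*Proof.* Since $f(v)=O(|v|^{-4})$ and $\hat f$ has compact support, Poisson summation gives
$$\sum_{v\in y+\mathbb Z}f(v)\chi(\xi v)=\sum_{m\in\mathbb Z}\hat f(\xi-m)\chi(my).$$
For $|\xi|<1/2$, the right side equals $\hat f(\xi)$. Thus $\nu_y$ has the same total mass, mean, and variance as $f$.

Multiplying this identity over the coordinates gives, for every $\omega\in\mathbb R^l$,
$$\mathbb E\,\chi(\omega\cdot Zu)=\sum_{m\in\mathbb Z^h}\chi(m\cdot y)\prod_{j=1}^h\hat f\bigl((Z^\top\omega)_j-m_j\bigr).$$
By Lemma 2(a), every nonzero term has $m=Z^\top m'$ with $m'\in\mathbb Z^l$. For such a term, $\chi(m\cdot y)=\chi(m'\cdot Zy)$. The characteristic function of $Zu$ therefore depends only on $Zy\bmod1$. $\square$

A *key for $w$* is obtained by drawing $\xi\sim N(0,\tau^2I_h)$ and then $u\sim\nu_{w+\xi}$.

**Lemma 4.** *Given a rigid $Z$ and the vector $Zw+e\bmod1$, where $e\sim N(0,\beta^2I)$, one can efficiently generate a vector distributed as $Zu$ for a key $u$ for $w$.*

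*Proof.* Let $G=ZZ^\top$. By Lemma 2(b), $\tau^2G-\beta^2I$ is positive semidefinite. Add a centered Gaussian vector with this covariance to the input; this is the covariance correction of [20]. The result $v\in[0,1)^l$ is distributed as $Z(w+\xi)\bmod1$.

Now set $w'=Z^\top G^{-1}v$, draw $u'\sim\nu_{w'}$, and output $Zu'$. Since $Zw'=v$, Lemma 3 shows that the output has the required law. $\square$

### A.3 From Keys to Populations

Let $S(v)=1$ if $\cos2\pi v\ge0$, and $S(v)=-1$ otherwise. Suppose that $w$ is admissible and $z$ is uniform. For any real random variable $\delta$ with $\mathbb E\delta^2\le1/h$, possibly dependent on $z$,
$$\Pr[S(w\cdot z+\delta)\ne S(w\cdot z)]\le h^{-1/2}+4h^{-1/4}+2/q.\tag{2}$$
Indeed, a change of sign requires either that $|\delta|>h^{-1/4}$, or that $w\cdot z$ is within $h^{-1/4}$ of $\pm1/4$ modulo 1.

For a positive integer $M$, let $D=4M+1$ and define
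$$\ell_j(v)=v-\frac j2+\frac14\quad(-2M\le j\le2M),\qquad P(v)=\prod_j\ell_j(v).$$
If $v$ is not a root of $P$ and $|v|\le M$, then $\operatorname{sgn}P(v)=S(v)$. Moreover, for every non-root $v$,
$$\operatorname{sgn}P(v)=\sum_j(-1)^j\operatorname{sgn}\ell_j(v).\tag{3}$$
To see this, note that both sides equal 1 for large $v$, and both change by $-2(-1)^j$ as $v$ decreases through the root of $\ell_j$.

For a key $u$, almost surely no value $u\cdot z$ is a root. Zero is not a root, and for $z\ne0$ the law of $u\cdot z$ has no atoms.

Set $M=\lceil L\sqrt h\log h\rceil$. By Lemma 3, $\mathbb E(u\cdot z)^2\le hW^2$, so $\Pr[|u\cdot z|>M]\le400/\log^2h$. Also, $u\cdot z\equiv w\cdot z+\xi\cdot z\pmod 1$, and $\mathbb E(\xi\cdot z)^2\le1/h$. By (2), for admissible $w$ and large $h$,
$$\Pr_{u,z}\bigl[\operatorname{sgn}P(u\cdot z)\ne S(w\cdot z)\bigr]\le\eta:=\frac{500}{\log^2h}.\tag{4}$$

**Scores.** We convert a key into a score $R(z)$ in one of two ways. In each, $R$ is a linear function of $d_0$ fixed binary features of $z$.

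- *Linear scores.* Draw $J$ uniformly from $\{-2M,\dots,2M\}$, once per key, and set $R(z)=(-1)^J\ell_J(u\cdot z)$. The features are $(z,1)$, so $d_0=h+1$. Put $A=1/D$.
- *Product scores.* Set $R(z)=P(u\cdot z)$. The features are the multilinear monomials of degree at most $D$, so $d_0\le(h+1)^D$. Put $A=1$.

Let $F(z)=\mathbb E_u\operatorname{sgn}P(u\cdot z)$. By (3), in both cases $\mathbb E\operatorname{sgn}R(z)=A\,F(z)$.

**The instance $\mathcal I_w$.** Fix $\rho\in(0,1]$ and let $B=\lfloor(d-1)/d_0\rfloor$. Reserve $B$ disjoint blocks of $d_0$ coordinates and one further coordinate.

With probability $1-\rho$ the context is a symbol $\bot$, and $\psi(\bot)$ is the unit vector in that further coordinate. Otherwise the context is a uniform pair $(i,z)\in[B]\times\{0,1\}^h$, and $\psi(i,z)$ holds the features of $z$ in block $i$ and zeros elsewhere. Responses are uniform on $[0,1]$, and $\varphi(x,y)=y\,\psi(x)$.

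An annotator has independent scores $R_1,\dots,R_B$, built from independent keys for $w$. Her reward is $y$ on context $\bot$ and $yR_i(z)$ on context $(i,z)$. This reward is linear in $\varphi$, and
$$p^\star\bigl((i,z),y_1,y_2\bigr)=\tfrac12\bigl(1+\operatorname{sgn}(y_1-y_2)\,A\,F(z)\bigr).\tag{5}$$

**Lemma 5.** *For any $(t,n)$-design of size at most $T$, the learner's view of $\mathcal I_w$ with cardinal feedback can be generated from LWE samples in time $\operatorname{poly}(T)$, up to total variation distance*
$$T^2\left(\frac{(t\rho/B)^{L+1}}{(L+1)!}+(20L+1)^L2^{-h}\right)+o(1).\tag{6}$$

*Proof.* Fill each triple slot as in $\mathcal I_w$, taking $z$ from a fresh LWE sample when the context is not $\bot$. Use Lemma 1 to give each adjacent annotator its own copy of that sample.

For each annotator and block, let the rows of $Z$ be the vectors $z$ of her triples in that block. Skip the pair if there are none. Stop if some $Z$ has more than $L$ rows or is not rigid. There are at most $TB\le T^2$ pairs. For each, the probability of more than $L$ rows is at most $\binom t{L+1}(\rho/B)^{L+1}$. Together with Lemma 2, this bounds the probability of stopping by (6).

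Otherwise, apply Lemma 4 to each pair, draw $J$ if needed, and compute the rewards from the resulting values $u\cdot z$. Conditionally on $w$ and the triples, different pairs use independent errors and independent coins. Their outputs are therefore independent, just as the true keys are, and each has the correct law. $\square$

The last lemma uses no property of the keys other than (4).

**Lemma 6.** *Fix $\kappa_0>0$. Suppose that, for every admissible $w$, a learner with time bound $T$ has expected error at most $(1-\kappa_0)\rho A^2/4$ on $\mathcal I_w$. Suppose also that its view can be generated from LWE samples in time $\operatorname{poly}(T)$, up to total variation distance $o(1)$. Then LWE samples can be distinguished from uniform in time $\operatorname{poly}(T)$ with advantage $\kappa_0/4-o(1)$.*

*Proof.* Run the learner on the simulated view to obtain $\hat p$. Use $\hat p=1/2$ if the simulation stops or a time bound is exceeded. Take a fresh sample $(z,b)$, and draw $i,y_1,y_2$ uniformly. Let $g$ be the number
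$$\operatorname{sgn}(y_1-y_2)\,\frac{2\hat p\bigl((i,z),y_1,y_2\bigr)-1}{A},$$
clipped to $[-1,1]$. Accept with probability $(1+gS(b))/2$.

If the samples are uniform, $S(b)$ is an unbiased sign independent of $g$. The acceptance probability is then exactly $1/2$.

Now suppose that they are LWE samples. At a cost of $o(1)$ in the acceptance probability, we may assume that $w$ is admissible and that the view has its true law. Since $|F|\le1$, equation (5) gives
$$\mathbb E[\mathcal L(\hat p)]\ge\frac{\rho A^2}4\,\mathbb E\bigl(g-F(z)\bigr)^2.$$
Hence $\mathbb E(g-F(z))^2\le1-\kappa_0$. By (4), and by (2) applied to the LWE error, $\mathbb E|F(z)-S(b)|=o(1)$. Therefore
$$1-2\,\mathbb E[gS(b)]\le\mathbb E\bigl(g-S(b)\bigr)^2\le1-\kappa_0+o(1).$$
The acceptance probability is thus at least $1/2+\kappa_0/4-o(1)$. $\square$

**Common parameters.** In the next two proofs, $q$ is the least power of two that is at least $\lambda^4n$, and $h=\lambda\log q$. We will have $L\le\lambda$ and $h\le\lambda^2$. For large $\lambda$, condition (1) then holds because
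$$n\alpha^2\le\lambda^{-6}\le\frac1{100\lambda^5}\le\beta^2.$$
Also $(20L+1)^L\le q^{\lambda/2}=2^{h/2}$. We will have $\log T=o(\lambda)$, so the second term of (6) contributes $o(1)$. Only the first term remains to be checked.

### A.4 Proof of the Threshold (Theorem 2)

Suppose that an efficient learner achieves error $\varepsilon$. We may take $n=T$. In case 1 we may assume $c\le1$, and in case 2 we take $C\ge16/\gamma$.

Use linear scores, with
$$\lambda=\lfloor\Lambda^{1/8}\rfloor,\qquad L=\lambda,\qquad\rho=8\varepsilon D^2.$$
In both cases $\log q$ and $\log T$ are $O(\log d)=o(\lambda)$. Hence $h\le\lambda^2$ and $D^2=O(\lambda^4\log^2\lambda)$. Since $\varepsilon\le1/\Lambda\le\lambda^{-8}$, we have $\rho\le1$ for large $d$.

Furthermore, $B\ge d/(2\lambda^2)$, so
$$\frac{t\rho}B\le\frac{16\lambda^2D^2}{\Lambda}=O\!\left(\frac{\log^2\lambda}{\lambda^2}\right)\le1.$$
The first term of (6) therefore contributes at most $T^2/(\lambda+1)!=o(1)$.

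Since $\varepsilon=\rho A^2/8$, Lemmas 5 and 6 apply with $\kappa_0=1/2$. They give a distinguisher with constant advantage and running time $\operatorname{poly}(d)$, for a modulus $q=\operatorname{poly}(d)$.

In case 1, both quantities are polynomial in $\lambda$. In case 2, $\lambda^\gamma=\Omega(\log^2d)$, so both are below $2^{\lambda^\gamma}$. Either way, the assumption is contradicted. $\square$

### A.5 Proof of Hardness under Near Unanimity (Theorem 3)

Use product scores, with
$$\lambda=\bigl\lceil(\log d)^{2/(1+\gamma)}\bigr\rceil,\qquad L=\lceil\log\lambda\rceil,\qquad\rho=\min\{1,8\varepsilon\}.$$
Then $\log d=\Theta(\lambda^{1/2+\gamma/2})=o(\lambda)$. Since $n\le\operatorname{polylog}d$, we have $q=\operatorname{poly}(\lambda)$ and $h=O(\lambda\log\lambda)$. Consequently,
$$\log d_0\le D\log(h+1)\le\sqrt\lambda\,\operatorname{polylog}\lambda=o(\log d),$$
and $B=d^{1-o(1)}$. It follows that $t\rho/B\le8d^{1-c}/B\le d^{-c/2}$ for large $d$. As $L\to\infty$, the first term of (6) contributes at most $T^2d^{-cL/2}=o(1)$.

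We next enforce the promise. For an annotator, let $X_i$ be the fraction of vectors $z$ with $\operatorname{sgn}R_i(z)\ne S(w\cdot z)$. The $X_i$ are independent and lie in $[0,1]$. By (4), each has mean at most $\eta$. Hoeffding's inequality gives
$$\Pr\Bigl[\frac1B\sum_iX_i>2\eta\Bigr]\le\exp(-2B\eta^2)=d^{-\omega(1)}.$$
Let $\mathcal I'_w$ be the instance obtained by conditioning the population on the complementary event. Any two of its annotators disagree on at most a $4\rho\eta\le32\eta\varepsilon=o(\varepsilon)$ fraction of triples.

Suppose that an efficient learner has expected error at most $\varepsilon$ on $\mathcal I'_w$ for every admissible $w$. The conditioning changes $p^\star$ pointwise, and the learner's view in total variation, by $d^{-\omega(1)}$. Its expected error on $\mathcal I_w$ is therefore at most $(1+o(1))\varepsilon$.

By the choice of $\rho$, this is at most $(1-\kappa_0)\rho/4$ with $\kappa_0=\min\{1/4,2\kappa\}$. Since $A=1$, Lemmas 5 and 6 give a distinguisher with constant advantage and running time
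$$\operatorname{poly}(d)=2^{O(\lambda^{1/2+\gamma/2})}.$$
This contradicts strong subexponential LWE. $\square$

### A.6 Proof of Adaptive Hardness (Theorem 4)

We may assume $t=\lfloor d/\log^2d\rfloor$. Set
$$\lambda=\lfloor\sqrt d\rfloor,\qquad h=d-1,\qquad L=t,\qquad n=T,$$
and let $q$ be the least power of two that is at least $d^3T$. Then $q=\operatorname{poly}(\lambda)$, $\lambda\log q\le h\le q$, and (1) holds for large $d$.

We use linear scores with one block and $\rho=1$, omitting the coordinate for $\bot$. This gives the contexts and embedding in the statement. We now take $M=\lceil h^2\log h\rceil$, and we change the distribution of keys.

**1. Gaussian keys.** Let $\phi_\Sigma$ be the density of $N(0,\Sigma)$. Its periodization is
$$\Gamma_\Sigma(v)=\sum_m\phi_\Sigma(v+m)=\sum_me^{-2\pi^2m^\top\Sigma m}\chi(m\cdot v),$$
where $m$ ranges over integer vectors. With $\sigma=h^{3/2}$, a key has density proportional to
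$$\phi_{\sigma^2I}(u)\,\Gamma_{\tau^2I}(u-w)=\phi_{\sigma^2I}(u)\sum_{m\in\mathbb Z^h}e^{-2\pi^2\tau^2\|m\|_2^2}\chi\bigl(m\cdot(u-w)\bigr).\tag{7}$$
Each coordinate is a periodically modulated Gaussian, as in continuous LWE [21]. The coefficients in (7) sum to at most $(1+1/\tau)^h=(1+h)^h$. Put
$$\zeta=(1+h)^h\exp\!\left(-\frac{2\pi^2\sigma^2}{(20t)^2}\right)=\exp\bigl(-\Omega(d\log^4d)\bigr).$$
Integrating term by term shows that (7) has total mass $1\pm\zeta$.

Let $Z$ be rigid, and write $G=ZZ^\top$ and $v=Zu$. Integrate (7) over the component of $u$ orthogonal to the row space of $Z$. This multiplies the magnitude of term $m$ by $\exp(-2\pi^2\sigma^2\delta_m^2)$, where $\delta_m$ is the Euclidean distance from $m$ to the row space.

By Lemma 2(a), $\delta_m>1/(20t)$ unless $m\in Z^\top\mathbb Z^l$. So the terms outside this lattice have total $L_1$ norm at most $\zeta$. The map $Z^\top$ is injective, and the terms $m=Z^\top m'$ sum to
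$$\phi_{\sigma^2G}(v)\,\Gamma_{\tau^2G}(v-Zw).\tag{8}$$
The density of $Zu$ is therefore within $O(\zeta)$ of (8) in $L_1$.

**2. Answering one query at a time.** Build the pool from LWE samples, and use Lemma 1 to give every annotator her own copy of each sample. By Lemma 2, all matrices formed from at most $t$ distinct pool entries are rigid, except with probability
$$(T+1)^t(20t+1)^t2^{-h}=2^{O(d/\log d)-h}=o(1).$$
Assume that this event holds. We may also assume that no annotator is asked the same triple twice.

Consider one annotator and a fixed sequence of queries, with matrix $Z$. We answer query $i$ in two steps.

First, add a number $g_i$ to her copy of the queried sample, and call the sum $b_i\in\mathbb R/\mathbb Z$. Draw $g_i$ conditionally on the earlier values, so that $(g_1,g_2,\dots)\sim N(0,\tau^2G-\beta^2I)$. The vector $(b_1,b_2,\dots)$ then has density $\Gamma_{\tau^2G}(\,\cdot-Zw)$ on the torus.

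Second, choose $v_i\in b_i+\mathbb Z$ with probability proportional to the conditional density of coordinate $i$ of $N(0,\sigma^2G)$ given $v_1,\dots,v_{i-1}$. This is sequential discrete Gaussian sampling, as in [22]. Compute her rewards with $v_i$ in place of $u\cdot z$, using one index $J$ for all her queries.

Both steps use only the first $i$ rows of $Z$. By Lemma 2(b), each conditional variance in the second step is at least $\sigma^2/(100t)$. Poisson summation then shows that each normalizing sum over $b_i+\mathbb Z$ is $1\pm\zeta$. Hence the density of $v$ equals (8) up to a factor $1\pm O(t\zeta)$. For every fixed query sequence, the true and simulated answers are therefore within $O(t\zeta)$ in total variation.

**3. Adaptive queries.** Condition on $w$ and the pool. The simulated annotators are then independent, so we may replace true annotators by simulated ones one at a time. In each replacement, fix the learner's coins and the randomness of all other annotators.

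The learner now follows a deterministic strategy against the remaining annotator. Fix a query sequence, and consider the answer vectors that lead the strategy to make exactly those queries. On this set, the adaptive answer law coincides with the law for the fixed sequence. This holds for both the true and the simulated annotator, because answer $i$ does not depend on later queries.

There are at most $(T+1)^t$ sequences. Summing over them and over the $T$ annotators bounds the total variation distance between the true and simulated views by
$$T(T+1)^t\cdot O(t\zeta)=o(1).$$

**4. Conclusion.** It remains to check (4) for the new keys. A single nonzero row $z$ is rigid, and $z=0$ has probability $2^{-h}$. So, up to an exponentially small error, $u\cdot z$ is distributed as the simulated value $v_1$.

This value is congruent modulo 1 to $w\cdot z$ plus a centered Gaussian of variance at most $\tau^2h=1/h$. Given its fractional part, it is a centered discrete Gaussian of width $\sigma\|z\|_2\in[1,h^2]$. Hence $\Pr[|v_1|>M]\le\exp(-\Omega(\log^2h))$. Together with (2), this gives (4).

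Finally, $A^2/8=\Omega(d^{-4}/\log^2d)\ge d^{-5}$ for large $d$. An adaptive learner achieving error $d^{-5}$ would thus satisfy the hypotheses of Lemma 6 with $\kappa_0=1/2$. Since $T$ and $q$ are polynomial in $\lambda$, this contradicts polynomial LWE. $\square$
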